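\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\bF}{\overline{\mathcal{F}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\dg}{\mathrm{d}}
\newcommand{\wk}{\mathrm{w}_{\mathrm{K}}}
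\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Averaging Bound for the $q$-Analogue\\ of the Kendall-$\tau$ Metric}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the averaging bound of Jany and Ravagnani in the $q$-analogue of the Kendall-$\tau$ space, namely, the complete flags of $\F_q^n$ with the gallery metric. Fix $n$ and $0<D<N=\binom n2$, and let $q\to\infty$. We show that the largest code of minimum distance greater than $D$ has size $(1+o(1))q^{N-D}$ if $D=\sum_j\binom{\mu_j}{2}$ for some partition $\mu$ of $n$, and size $\Omega(q^{N-D}\log q)$ otherwise. In particular, the averaging bound is asymptotically sharp. In the same regime, we determine the order of magnitude of the largest anticode of every diameter. Finally, we prove that $t$-balanced flag codes, which meet the bound exactly, do not exist if $t\ge3$ and $n\ge t+3\sqrt t$, nor if $t=q=2$ and $n\ge6$.
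\end{abstract}

\bigskip

\section{Introduction}

The Kendall-$\tau$ distance between two orderings of $n$ objects is the least number of swaps of neighboring entries that leads from one to the other. An ordering is the same as a maximal chain of subsets, and a swap changes one member of the chain. Replacing subsets by subspaces of $\F_q^n$ gives the \emph{gallery distance} on complete flags.

Jany and Ravagnani~\cite{JR} proved by averaging that a set of permutations with minimum Kendall-$\tau$ distance greater than $\binom t2$ has at most $n!/t!$ elements; see also~\cite{JSB}. They call a code \emph{$t$-balanced} if it meets this bound, and they show that for $t\ge2$ the only such codes are the two cosets of the alternating group, with $t=2$. The bound comes from certain anticodes, called cubes, which they suspect to be smaller than balls of the same diameter. Cubes and the averaging bound have immediate $q$-analogues, so it is natural to ask the following. Is the averaging bound sharp over $\F_q$? Are cubes the right anticodes there? And is there a bound of the same form between two triangular numbers?

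Codes made of flags were proposed for network coding by Liebhold, Nebe and Vazquez-Castro~\cite{LNV}, who discuss the gallery distance but work with a different one, the Grassmann distance. Bounds for that distance and its variants, some of them of averaging type, can be found in~\cite{Kurz,ANS,ANZ}. For the gallery distance, the results we know of concern the extreme parameters. Codes of minimum distance at least $2$ are the same for both distances. Anticodes of diameter less than $\binom n2$ are the Erd\H os--Ko--Rado sets of chambers. For even $n$, their maximum size was determined by De Beule, Mattheus and Metsch~\cite{DMM}, and the extremal sets for large $q$ by Heering, Lansdown and Metsch~\cite{HLM}. Codes of minimum distance $3$ in $\F_q^3$ are the strong representative systems of~\cite{ISW}.

This paper treats all distances, for $n$ fixed and $q\to\infty$. Let $N=\binom n2$ and $0<D<N$. Let $\mT_n$ be the set of the numbers $\sum_j\binom{\mu_j}{2}$, where $\mu$ ranges over the partitions of $n$, and let $a(D)$ be the largest element of $\mT_n$ not exceeding $D$. We first show that the largest anticode of diameter at most $D$ has size
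$$\Theta\big(q^{\lfloor (D+a(D))/2\rfloor}\big),$$
and that it is a product of cubes when $D\in\mT_n$ and $q$ is large (Section~\ref{sec:anti}). The proof rests on a dimension inequality for pairs of subvarieties of the flag variety. We then show that the largest size of a code of minimum distance greater than $D$, divided by $q^{N-D}$, tends to $1$ if $D\in\mT_n$ and to infinity otherwise (Section~\ref{sec:sharp}). The first case includes the averaging bound, and it covers all but $O(n^{3/2})$ of the values of $D$. In the second case we do not determine the order of magnitude. Lastly, we rule out exact equality in the averaging bound for all $q$ when $t\ge3$ and $n\ge t+3\sqrt t$, and for $q=2$ when $t=2$ and $n\ge6$ (Section~\ref{sec:exact}).

\section{Codes for the Gallery Metric}

This section collects the definitions and the known facts that we use. Although our codes consist of flags over $\F_q$, several proofs take place over the algebraic closure.

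\begin{notation}
We fix $n\ge3$ and let $N=\binom n2$ and $[n]=\{1,\dots,n\}$. The Kendall-$\tau$ weight $\wk(\sigma)$ of $\sigma\in\Sn$ is its number of inversions. We let $q$ be a prime power, $[t]_q=1+q+\dots+q^{t-1}$, and $[t]_q!=[1]_q\cdots[t]_q$. Unless otherwise stated, asymptotic notation refers to $q\to\infty$, with constants depending only on $n$.

Let $K$ be the algebraic closure of $\F_q$. A \emph{flag} is a chain $x=(x_0\subset x_1\subset\dots\subset x_n)$ of subspaces with $\dim x_i=i$. We denote by $\bF$ the variety of flags of $K^n$, which has dimension $N$, and by $\mF\subseteq\bF$ the set of the $[n]_q!$ flags of $\F_q^n$. For $Z\subseteq\bF$ we let $Z(q)=Z\cap\mF$. The stabilizer of $x$ in $G=\mathrm{GL}_n(K)$ is $G_x$.
\end{notation}

\begin{definition}
Two flags are \emph{adjacent} if they differ in exactly one subspace. The \emph{gallery distance} $\dg$ is the associated graph distance. A \emph{code} is a subset of $\mF$, and $A_q(n,d)$ is the largest size of a code whose distinct elements are at distance at least $d$. A \emph{$D$-anticode} is a subset of $\mF$ whose elements are pairwise at distance at most $D$. The \emph{ball} of radius $D$ around $x\in\bF$ is $B(x,D)=\{y\in\bF : \dg(x,y)\le D\}$.
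\end{definition}

The following facts hold in every characteristic.

\begin{itemize}
\item[(i)] \textbf{Relative position}; see \cite{AB} or \cite[Sections 3 and 4]{LNV}. For flags $x,y$ there is a unique $\sigma=\pos(x,y)\in\Sn$ such that, in some basis,
$$x_i=\langle v_1,\dots,v_i\rangle,\qquad y_i=\langle v_{\sigma(1)},\dots,v_{\sigma(i)}\rangle\qquad\text{for all } i.$$
We have $\dg(x,y)=\wk(\sigma)$. In particular, the distance between flags of $\mF$ is the same over $\F_q$ and over $K$, and the orderings of one basis form a copy of the Kendall-$\tau$ space.

\item[(ii)] \textbf{Schubert varieties}; see \cite[Chapter 8]{Springer}. The \emph{cell} $X_\sigma(x)=\{y\in\bF:\pos(x,y)=\sigma\}$ is a $G_x$-orbit, isomorphic to an affine space of dimension $\wk(\sigma)$. If $x\in\mF$, it contains $q^{\wk(\sigma)}$ flags of $\mF$. Its closure, the \emph{Schubert variety}
$$\overline X_\sigma(x)=\{y\in\bF : \dim(x_i\cap y_j)\ge|[i]\cap\sigma([j])|\text{ for all } i,j\},$$
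contains $x$ and is the union of $X_\sigma(x)$ and of some cells $X_\rho(x)$ with $\wk(\rho)<\wk(\sigma)$. Hence
\begin{equation}\label{eq:ball}
B(x,D)=\bigcup_{\wk(\sigma)\le D}\overline X_\sigma(x).
\end{equation}

\item[(iii)] \textbf{Parabolic subgroups}; see \cite[Chapter 6]{AB}. Every subgroup of $G$ containing $G_x$ is the stabilizer of a subchain of $x$. The only $G_x$-invariant subspaces of $K^n$ are the $x_i$.

\item[(iv)] \textbf{Springer fibers}; see \cite{Spaltenstein,Steinberg}. Let $e$ be a nilpotent endomorphism of $K^n$, let $\mu_j=\dim\ker e^j-\dim\ker e^{j-1}$, and let $a=\sum_j\binom{\mu_j}2$. The conjugacy class of $e$ has dimension $n^2-\sum_j\mu_j^2=2N-2a$. The \emph{Springer fiber} $\{x\in\bF: ex_i\subseteq x_{i-1}\text{ for all } i\}$ has dimension $a$.

\item[(v)] \textbf{B\'ezout inequality}; see \cite[Proposition 2.3]{HS}. Define the degree of a closed subset of $K^m$ as the sum of the degrees of its irreducible components. If $E_1,\dots,E_r\subseteq K^m$ are closed and $E_2,\dots,E_r$ have degree at most $b$, then $\deg(E_1\cap\dots\cap E_r)\le b^{\dim E_1}\deg E_1$.
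\end{itemize}

The last fact allows us to pass from dimensions to cardinalities.

\begin{lemma}\label{lem:count}
There is a constant $c_n$, depending only on $n$, such that $|Z(q)|\le c_nq^{\dim Z}$ whenever $Z\subseteq\bF$ is a non-empty intersection of any family of balls and Schubert varieties.
\end{lemma}

\begin{proof}
Partition $\bF$ into the $n!$ cells around the standard flag. The flags $y$ of one cell are represented by matrices in echelon form, whose free entries identify the cell with $K^m$, $m\le N$, and its intersection with $\mF$ with $\F_q^m$. For any $x\in\bF$, a condition $\dim(x_i\cap y_j)\ge r$ amounts to the vanishing of minors, which have degree at most $n$ in these entries. By \eqref{eq:ball}, the trace $Z_0$ of $Z$ on the cell is therefore defined by polynomials of degree at most $b=n\cdot n!$, and finitely many of them suffice. By (v) with $E_1=K^m$ we have $\deg Z_0\le b^N$. Applying (v) to $Z_0$ and to the hypersurfaces $\xi_i^q=\xi_i$, where $\xi_1,\dots,\xi_m$ are the coordinates, gives $|Z_0\cap\F_q^m|\le b^Nq^{\dim Z}$. We can thus take $c_n=n!\,b^N$.
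\end{proof}

\section{Averaging Bound and Largest Anticodes}\label{sec:anti}

In this section we state the averaging bound for flags and compare the anticodes behind it with all other anticodes. It is convenient to allow products of cubes, which are known in the theory of buildings as residues.

\begin{definition}
Let $\mu=(\mu_1,\dots,\mu_r)$ be a composition of $n$. The \emph{box} of type $\mu$ through $x\in\bF$ is
$$R_\mu(x)=\{y\in\bF: y_i=x_i\text{ for } i=\mu_1,\ \mu_1+\mu_2,\ \dots\}.$$
It is a \emph{cube of length $t$} if one part of $\mu$ equals $t$ and all the others equal $1$. We let
$$\delta(\mu)=\sum_j\binom{\mu_j}2,\qquad \mT_n=\{\delta(\mu):\mu\text{ a composition of } n\},\qquad a(D)=\max\{a\in\mT_n: a\le D\}.$$
Cut $[n]$ into consecutive intervals of sizes $\mu_1,\dots,\mu_r$. The permutation $\omega_\mu$ that reverses each of them is called a \emph{block reversal}.
\end{definition}

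Two flags lie in the same box of type $\mu$ if and only if their relative position preserves these intervals. Among such permutations, the involution $\omega_\mu$ is the only one of maximum weight, and $\wk(\omega_\mu)=\delta(\mu)$. A box is a product of flag varieties. Hence $R_\mu(x)=\overline X_{\omega_\mu}(x)$, and both its dimension and its diameter are equal to $\delta(\mu)$.

\begin{example}
We have $\mT_3=\{0,1,3\}$, $\mT_4=\{0,1,2,3,6\}$, and $\mT_5=\{0,1,2,3,4,6,10\}$. For $n=5$, the flags with a prescribed three-dimensional member form a box of type $(3,2)$ and diameter~$4$.
\end{example}

\begin{proposition}\label{prop:avg}
For every composition $\mu$ of $n$ we have
$$A_q(n,\delta(\mu)+1)\le\frac{[n]_q!}{\prod_j[\mu_j]_q!}=(1+O(1/q))\,q^{N-\delta(\mu)}.$$
In particular, $A_q(n,\binom t2+1)\le[n]_q!/[t]_q!$ for all $t\in[n]$.
\end{proposition}

\begin{proof}
The boxes of type $\mu$ partition $\mF$ into sets of size $\prod_j[\mu_j]_q!$, and each of them contains at most one codeword.
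\end{proof}

Setting $q=1$ in the last inequality gives the averaging bound of~\cite{JR}. The next lemma shows how boxes arise from arbitrary Schubert varieties. We say that $x$ is a \emph{center} of $Y$ if $Y=\overline X_\sigma(x)$ for some $\sigma$.

\begin{lemma}\label{lem:center}
For every Schubert variety $Y$ there is a box $R\subseteq Y$ that contains all the centers of $Y$.
\end{lemma}

\begin{proof}
Let $x$ be a center and let $P=\{g\in G: gY=Y\}$. Since $G_x\subseteq P$, by (iii) the group $P$ is the stabilizer of a subchain of $x$. The flags containing this subchain form a box $R=Px$, and $R\subseteq Y$ because $x\in Y$. If $y$ is another center, then $G_y\subseteq P$ fixes the members of the subchain. By (iii) they are members of $y$, that is, $y\in R$.
\end{proof}

We now come to the dimension inequality. If $Y,Y'\subseteq\bF$ are irreducible and closed, then $\pos$ is constant on a dense open subset of $Y\times Y'$. We call its value there the \emph{generic position} of $Y$ and $Y'$.

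\begin{theorem}\label{thm:dim}
Let $Y,Y'\subseteq\bF$ be irreducible and closed, with generic position $\sigma$. Then there exists $a\in\mT_n$ such that
$$a\le\wk(\sigma)\qquad\text{and}\qquad\dim Y+\dim Y'\le\wk(\sigma)+a.$$
\end{theorem}

\begin{proof}
Let $\ell=\wk(\sigma)$ and $\fg=\mathrm{End}(K^n)$. For a flag $x$, let
$$\fb_x=\{\xi\in\fg:\xi x_i\subseteq x_i\text{ for all } i\},\qquad \fn_x=\{e\in\fg: ex_i\subseteq x_{i-1}\text{ for all } i\}.$$
These spaces are orthogonal complements of each other for the form $\tr(e\xi)$. The tangent space of $\bF$ at $x$ is $\fg/\fb_x$, and so the cotangent space is $\fn_x$.

The pairs $(x,y)$ with $\pos(x,y)=\sigma$ form a $G$-orbit $O_\sigma$, which is smooth of dimension $N+\ell$. For such a pair, in the basis given by (i), the space $\fn_x\cap\fn_y$ is spanned by one matrix unit for each pair of indices that $\sigma$ does not invert. Hence
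$$\dim(\fn_x\cap\fn_y)=N-\ell,\qquad\dim(\fb_x\cap\fb_y)=n+N-\ell.$$
The image of the diagonal map $\fg\to\fg/\fb_x\oplus\fg/\fb_y$ is tangent to $O_\sigma$ and has dimension $n^2-(n+N-\ell)=N+\ell$. Therefore
\begin{equation}\label{eq:tangent}
T_{(x,y)}O_\sigma=\{(\xi+\fb_x,\ \xi+\fb_y):\xi\in\fg\}.
\end{equation}

Consider the vector bundle
$$V=\{(x,y,e):(x,y)\in O_\sigma,\ e\in\fn_x\cap\fn_y\}$$
over $O_\sigma$. It is irreducible of dimension $2N$. There are finitely many conjugacy classes of nilpotent matrices, and they are locally closed. For one of them, say $\mathcal N$, the set $V^\circ=\{(x,y,e)\in V: e\in\mathcal N\}$ is therefore open and dense in $V$. Being $G$-invariant, $V^\circ$ meets every fiber of $V\to O_\sigma$. Let $a\in\mT_n$ be the integer attached to $\mathcal N$ in (iv).

\medskip
\noindent\textbf{Claim 1.} We have $a\le\ell$.

\smallskip
\noindent\textit{Proof of Claim 1.} A point of $V^\circ$ is specified by $e\in\mathcal N$, a flag $x$ in the Springer fiber of $e$, and a flag $y\in X_\sigma(x)$. Hence $2N=\dim V^\circ\le(2N-2a)+a+\ell$.

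\medskip
\noindent\textbf{Claim 2.} We have $\dim Y+\dim Y'\le\ell+a$.

\smallskip
\noindent\textit{Proof of Claim 2.} Let $Y_0$ be the smooth locus of $Y$. The set $U=(Y_0\times Y')\cap O_\sigma$ is open and dense in $Y\times Y'$. The part $E$ of $V^\circ$ lying over $U$ is a non-empty open subset of a vector bundle over $U$, so
$$\dim E=\dim Y+\dim Y'+N-\ell.$$
Let $(y,y',e)\in E$ and $v\in T_yY_0$. For all $z$ in an open neighborhood of $y$ in $Y_0$ we have $(z,y')\in O_\sigma$. Thus $(v,0)$ is tangent to $O_\sigma$, and by \eqref{eq:tangent} we can write $v=\xi+\fb_y$ with $\xi\in\fb_{y'}$. Since $e\in\fn_{y'}$, we have $\tr(e\xi)=0$. In other words, the cotangent vector $e\in\fn_y$ vanishes on $T_yY_0$.

It follows that $(y,y',e)\mapsto(y,e)$ maps $E$ into the conormal bundle of $Y_0$ in $\bF$, which has dimension $\dim Y+(N-\dim Y)=N$. The fiber over $(y,e)$ embeds in the Springer fiber of $e$, which has dimension $a$. Hence $\dim E\le N+a$, which proves Claim 2 and the theorem.
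\end{proof}

\begin{remark}
The bundle $V$ and the class $\mathcal N$ come from Steinberg's geometric description of the Robinson--Schensted correspondence~\cite{Steinberg}; see also~\cite{vL}. The integer $a$ is the value at $\sigma$ of Lusztig's $a$-function, and Theorem~\ref{thm:dim} can be seen as a counterpart, for arbitrary subvarieties, of the degree bounds for Hecke algebras in~\cite{Lusztig}. We do not use these connections.
\end{remark}

We can now prove the main result of this section.

\begin{theorem}\label{thm:anti}
Let $0<D<N$ and $b=\lfloor(D+a(D))/2\rfloor$. The following hold for every prime power $q$.
\begin{itemize}
\item[(1)] The largest size of a $D$-anticode is at least $q^b$ and at most $c_nq^b$.
\item[(2)] Every $D$-anticode with more than $c_nq^{D-1}$ elements is contained in a box of diameter $D$. In particular, if $D\in\mT_n$ and $q>c_n$, then every largest $D$-anticode equals $R(q)$ for such a box $R$.
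\end{itemize}
\end{theorem}

\begin{proof}
For the lower bound, choose $x\in\mF$ and $\mu$ with $\delta(\mu)=a(D)$, and let $r=b-a(D)$. The flags of $\mF$ within distance $r$ of $R_\mu(x)$ are pairwise at distance at most $a(D)+2r\le D$. Since $b\le N$, we can apply to $\omega_\mu$ a sequence of $r$ swaps of neighboring entries, each of which increases the weight. This gives a permutation $\sigma$ of weight $b$. By (i), every flag of $X_\sigma(x)$ is within distance $r$ of $X_{\omega_\mu}(x)$. Hence our anticode has at least $q^b$ elements.

Now let $\mA$ be any non-empty $D$-anticode, and define
$$Z'=\bigcap_{x\in\mA}B(x,D),\qquad Z=\bigcap_{x\in Z'}B(x,D).$$
We have $\mA\subseteq Z$ by the definition of $Z'$, and $Z\subseteq Z'$ because $\mA\subseteq Z'$. Thus any two points of $Z$ are at distance at most $D$. Let $Y$ be an irreducible component of $Z$ of largest dimension. The generic position of $Y$ and $Y$ has weight at most $D$, so Theorem~\ref{thm:dim} gives $2\dim Y\le D+a(D)$. By Lemma~\ref{lem:count} we get $|\mA|\le c_nq^{\dim Y}\le c_nq^b$, proving (1).

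If $|\mA|>c_nq^{D-1}$, then $\dim Y\ge D$. For every $x\in Z$, the irreducible set $Y$ lies in $B(x,D)$. By \eqref{eq:ball} it equals $\overline X_\sigma(x)$ for some $\sigma$ of weight $D$. Thus every point of $Z$ is a center of $Y$, and Lemma~\ref{lem:center} provides a box $R$ with $Z\subseteq R\subseteq Y\subseteq Z$. This box contains $\mA$ and has dimension $D$, hence diameter $D$. The last assertion follows because $b=D$ when $D\in\mT_n$.
\end{proof}

\begin{example}
For $D=N-1$ we have $a(D)=\binom{n-1}2$ and $b=N-\lceil n/2\rceil$. When $n$ is even, this agrees with the exact value $[n]_q!/(q^{n/2}+1)$ from~\cite{DMM}. For $D=\binom t2$ with $2\le t<n$, a cube of length $t$ is a largest $D$-anticode up to a factor $1+O(1/q)$, whereas a ball of radius $\lfloor D/2\rfloor$ contains only $O(q^{\lfloor D/2\rfloor})$ flags of $\mF$. Over large fields, the comparison proposed in~\cite{JR} is therefore decided in favor of cubes.
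\end{example}

\begin{corollary}\label{cor:upper}
For $0<D<N$ we have $A_q(n,D+1)=O\big(q^{N-\lfloor(D+a(D))/2\rfloor}\big)$.
\end{corollary}

\begin{proof}
If $\mC$ has minimum distance greater than $D$ and $\mA$ is a $D$-anticode, then $|\mC\cap g\mA|\le1$ for all $g\in\mathrm{GL}_n(\F_q)$. Averaging over $g$ gives $|\mC|\,|\mA|\le|\mF|$, and we apply Theorem~\ref{thm:anti}.
\end{proof}

Theorem~\ref{thm:anti} shows that anticodes yield a bound of order $q^{N-D}$ exactly when $D\in\mT_n$. This leaves two questions: 1) Is that bound approached by codes? \ 2) Could it hold for $D\notin\mT_n$ for some other reason?

\section{Asymptotic Sharpness}\label{sec:sharp}

We show in this section that the answer is yes to the first question and no to the second. Both answers depend on the following estimate for the intersection of a cell with a ball.

\begin{lemma}\label{lem:codeg}
Let $D\ge1$, let $x,y\in\mF$ satisfy $\dg(x,y)\ge D$, and let $\wk(\sigma)=D$. Then
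$$|X_\sigma(x)\cap B(y,D)\cap\mF|\le c_nq^{D-1},$$
unless $\sigma$ is a block reversal and $\pos(x,y)=\sigma$.
\end{lemma}

\begin{proof}
Let $Y=\overline X_\sigma(x)$. If $Y\not\subseteq B(y,D)$, then $Y\cap B(y,D)$ is empty or has dimension less than $D$, and Lemma~\ref{lem:count} applies. Otherwise $y$ is a center of $Y$ by \eqref{eq:ball}. By Lemma~\ref{lem:center} there is a box with $y\in R_\mu(x)\subseteq Y$. Then $D\le\dg(x,y)\le\delta(\mu)\le\dim Y=D$. It follows that $\pos(x,y)=\omega_\mu$ and $R_\mu(x)=Y$, and the latter means that $\sigma=\omega_\mu$.
\end{proof}

\begin{notation}
From now on all flags belong to $\mF$, and cells, balls and boxes stand for their intersections with $\mF$. Fix $0<D<N$ and let $\Delta=q^D$. Among the permutations of weight $D$, let $k$ be the number of block reversals and $m$ the number of the others. Thus $k\ge1$ if and only if $D\in\mT_n$. We denote by $\Gamma$ the graph on $\mF$ in which distinct flags are joined if their distance is at most $D$.
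\end{notation}

The codes counted by $A_q(n,D+1)$ are the independent sets of $\Gamma$. The ball $B(x,D)$ consists of $k+m$ cells of size $\Delta$ and of $B(x,D-1)$, which has size $O(\Delta/q)$. In particular, $\Gamma$ is regular of degree between $\Delta$ and $n!\,\Delta$.

For $D\in\mT_n$ we construct codes by a random greedy rule, which we analyze by the branching process method of Spencer~\cite{Spencer}. The problem is one of hypergraph matchings with conflicts, for which general results are available in~\cite{DP,GJKKL}, but we give a direct argument.

Fix a real number $\Lambda>0$ and let $q$ be large. Declare each flag \emph{active} with probability $\Lambda/\Delta$, and give each active flag a uniform \emph{time} in $[0,\Lambda]$, all independently. The \emph{greedy rule} goes through the active flags in order of time and accepts a flag if none of its neighbors in $\Gamma$ has been accepted before.

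We compare the active flags with the following random rooted graph $\mH$. The root has one \emph{family} of children for each permutation $\sigma$ of weight $D$, and we call $\sigma$ the \emph{type} of the family. Children are joined to their parent. If $\sigma$ is a block reversal, then the members of the family are also joined to each other, and we speak of a \emph{clique family}. Every child has families of its own in the same way, except that a member of a clique family of type $\sigma$ has no family of type $\sigma$. The sizes of all families are independent Poisson variables of mean $\Lambda$, and the vertices have independent uniform times in $[0,\Lambda]$.

\begin{lemma}\label{lem:local}
Fix $\Lambda>0$ and an integer $r\ge1$, and condition on a flag $x$ being active. In the subgraph of $\Gamma$ induced by the active flags, the neighborhood of radius $r$ of $x$ converges in total variation, as $q\to\infty$, to the neighborhood of radius $r$ of the root of $\mH$.
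\end{lemma}

\begin{proof}
The times are independent of the graphs, so we can ignore them. We explore the active flags breadth first, starting with $x$ as the only discovered flag. To \emph{expand} a discovered flag $y$, we inspect first $B(y,D-1)$ and then, one at a time, the cells $X_\sigma(y)$ with $\wk(\sigma)=D$. We skip the cell of type $\sigma$ if $y$ belongs to a clique family of type $\sigma$. Inspecting a set means revealing which of its flags, among those not inspected before, are active. The active flags newly found in $X_\sigma(y)$ form the family of type $\sigma$ of $y$.

When $X_\sigma(y)$ is about to be inspected, call one of its flags \emph{fresh} if it lies outside $B(z,D)$ for every discovered $z\ne y$. Fresh flags have not been inspected before. We stop and declare a \emph{failure} in any of the following cases:
\begin{itemize}
\item[(a)] a new active flag is found in $B(y,D-1)$, or a new active flag of $X_\sigma(y)$ is not fresh;
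\item[(b)] two members of the new family are at distance less than $D$;
\item[(c)] $\sigma$ is not a block reversal and two members of the new family are at distance $D$.
\end{itemize}
The members of a clique family lie in a box of diameter $D$. Hence, as long as there is no failure, the following holds.
\begin{itemize}
\item[$(*)$] Distinct discovered flags are at distance at least $D$, with equality if and only if they are parent and child or belong to the same clique family.
\end{itemize}
Moreover, a skipped cell $X_{\omega_\mu}(y)$ lies in the box of type $\mu$ through the parent of $y$. By induction, the whole of $B(y,D)$ has been inspected once $y$ is expanded. Therefore, in the absence of failure, expanding the flags of depth less than $r$ reveals the neighborhood of radius $r$ of $x$, and its edges are those prescribed in the definition of $\mH$.

\medskip
\noindent\textbf{Claim.} If no failure has occurred and $X_\sigma(y)$ is about to be inspected, then every discovered $z\ne y$ satisfies $|X_\sigma(y)\cap B(z,D)|\le c_n\Delta/q$.

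\smallskip
\noindent\textit{Proof of the Claim.} Otherwise, by $(*)$ and Lemma~\ref{lem:codeg}, $\sigma$ is a block reversal and $\pos(y,z)=\pos(z,y)=\sigma$. The flag $z$ is not a child of $y$, since $y$ does not yet have a family of type $\sigma$. By $(*)$, either $z$ is the parent of $y$, or both belong to a clique family of some type $\omega_\nu$. In the latter case they are at distance $D$ in a box of type $\nu$, so $\omega_\nu=\pos(y,z)=\sigma$. In both cases $y$ belongs to a clique family of type $\sigma$, and the cell would have been skipped. This proves the Claim.

\medskip
Fix $L$ and consider a step before which at most $L$ flags have been discovered. By the Claim, $X_\sigma(y)$ has $\Delta(1-O(L/q))$ fresh flags. The number of active ones is thus binomial, at total variation distance $o(1)$ from a Poisson variable of mean $\Lambda$, uniformly in the past. The probability of (a) is $O(L\Lambda/q)$. There are $O(\Delta^2/q)$ pairs in $X_\sigma(y)$ at distance less than $D$. If $\sigma$ is not a block reversal, there are also $O(\Delta^2/q)$ pairs at distance $D$, by Lemma~\ref{lem:codeg} applied to $y$ and to each flag of $X_\sigma(y)$. Hence (b) and (c) have probability $O(\Lambda^2/q)$.

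At most $L(n!+1)$ steps take place before more than $L$ flags are discovered. We can therefore couple the exploration with $\mH$ so that, with probability $1-o(1)$, they agree until the exploration ends or exceeds $L$ flags. The neighborhood of radius $r$ in $\mH$ is almost surely finite, so letting $L\to\infty$ concludes the proof.
\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose that $k\ge1$, and let $F$ be the solution of
$$F'=(1-F)^ke^{-mF},\qquad F(0)=0.$$
For fixed $\Lambda$, the expected number of flags accepted by the greedy rule is $(F(\Lambda)+o(1))\,q^{N-D}$.
\end{lemma}

\begin{proof}
Let $p_q(s)$ be the probability that a flag $x$ is accepted, given that it is active with time $s$. By symmetry it does not depend on $x$, and the expected number of accepted flags is
\begin{equation}\label{eq:expect}
\frac{|\mF|}{\Delta}\int_0^\Lambda p_q(s)\,ds.
\end{equation}
The acceptance of $x$ depends only on the active flags that can be reached from $x$ along paths with decreasing times. The probability that there is such a path with $r$ edges is at most
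$$(n!\,\Delta)^r\,\frac{(\Lambda/\Delta)^r}{r!}=\frac{(n!\,\Lambda)^r}{r!}.$$
By Lemma~\ref{lem:local} the same bound holds in $\mH$, and it tends to $0$ as $r\to\infty$. Hence the greedy rule is almost surely well defined on $\mH$, and $p_q(s)$ tends to the probability $p(s)$ that the root of $\mH$ is accepted when its time is $s$.

Call a vertex of $\mH$ \emph{free} if it is accepted when the rule is run only on that vertex and its descendants. Before the time of a vertex $v$, its families do not interact. During this period, a child of $v$ in a family that is not a clique is accepted if and only if it is free. In a clique family, the earliest free member is accepted and no other member is. Therefore $v$ is free if and only if none of its children with an earlier time is free.

Let $c(s)$ be the probability that a clique family has no free member of time less than $s$. By the symmetry of $\mH$, it does not depend on the type. Let $h(s)$ be the probability that none of the $m$ other families of a vertex has such a member. Then $p=c^kh$, while a member of a clique family with time $s$ is free with probability $c(s)^{k-1}h(s)$. The times in a family form a Poisson process of rate $1$, and its members are free independently given their times. Hence
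$$c(s)=\exp\Big(-\int_0^s c^{k-1}h\Big),\qquad h(s)=\exp\Big(-m\int_0^s p\Big).$$
Put $F(s)=\int_0^sp$. Then $h=e^{-mF}$ and $c'=-c^kh=-F'$, so $c=1-F$. Thus $F'=(1-F)^ke^{-mF}$, and the lemma follows from \eqref{eq:expect} by dominated convergence.
\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{thm:main}
Fix $n\ge3$ and $0<D<N$, and let $q\to\infty$.
\begin{itemize}
\item[(1)] If $D\in\mT_n$, then $A_q(n,D+1)=(1+o(1))\,q^{N-D}$.
\item[(2)] If $D\notin\mT_n$, then $A_q(n,D+1)=\Omega(q^{N-D}\log q)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D\in\mT_n$. The upper bound is Proposition~\ref{prop:avg}. The accepted flags form an independent set of $\Gamma$, so Lemma~\ref{lem:greedy} gives $\liminf A_q(n,D+1)/q^{N-D}\ge F(\Lambda)$ for every $\Lambda$. The function $(1-F)^ke^{-mF}$ is positive for $F<1$ and vanishes at $F=1$. Hence $F(\Lambda)\to1$ as $\Lambda\to\infty$, which proves (1).

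For (2) we use the sparseness of the neighborhoods in $\Gamma$, as Jiang and Vardy~\cite{JV} did for binary codes. By \cite[Theorem 1.1]{AKS}, there is an absolute constant $C$ with the following property: if a graph has maximum degree $d$, and every neighborhood spans at most $d^2/f$ edges, where $2\le f\le d^2$, then its chromatic number is at most $Cd/\log f$.

Since $D\notin\mT_n$, no block reversal has weight $D$. By Lemma~\ref{lem:codeg}, two flags at distance $D$ have $O(\Delta/q)$ common neighbors in $\Gamma$. A flag has only $O(\Delta/q)$ neighbors at distance less than $D$. Hence every neighborhood spans $O(\Delta^2/q)$ edges, and for large $q$ we can take $f=\sqrt q$. The largest color class then has $\Omega(|\mF|\log q/\Delta)$ elements.
\end{proof}

\begin{corollary}\label{cor:sharp}
For fixed $2\le t<n$ and $q\to\infty$ we have
$$A_q\Big(n,\binom t2+1\Big)=(1-o(1))\,\frac{[n]_q!}{[t]_q!}.$$
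\end{corollary}

\begin{remark}
For $D\notin\mT_n$ there is a gap between Theorem~\ref{thm:main} and Corollary~\ref{cor:upper}, and neither bound is tight in general. For instance, $A_q(3,3)=q^{3/2}+1$ when $q$ is a square~\cite{ISW}.
\end{remark}

\section{Non-Existence of $t$-Balanced Flag Codes}\label{sec:exact}

We finally ask whether the error term in Corollary~\ref{cor:sharp} can be removed. The following is the $q$-analogue of the central definition of~\cite{JR}.

\begin{definition}
Let $2\le t<n$. A code $\mC\subseteq\mF$ is \emph{$t$-balanced} if its minimum distance is greater than $\binom t2$ and $|\mC|=[n]_q!/[t]_q!$.
\end{definition}

The first obstruction is that a cube is usually not the largest box of its diameter. We need an arithmetic lemma, which also shows that most values of $D$ belong to $\mT_n$.

\begin{lemma}\label{lem:gauss}
Let $t\ge2$, $n\ge t+3\sqrt t$, and $0\le r\le t-1$. Then $n$ has a composition of the form $(t-1,m_1,m_2,m_3,1,\dots,1)$ with $\sum_i\binom{m_i}2=r$. In particular, $\mT_n$ contains all the integers from $0$ to $\binom t2$.
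\end{lemma}

\begin{proof}
By Gauss's theorem on sums of three triangular numbers, there are positive integers $m_1,m_2,m_3$ with $\sum_i\binom{m_i}2=r$. We have $\sum_i(m_i-\frac12)^2=2r+\frac34<2t$, so the Cauchy--Schwarz inequality gives $\sum_im_i\le\frac32+\sqrt{6t}\le1+3\sqrt t$. Hence $t-1+\sum_im_i\le n$. This shows that $\mT_n$ contains the integers from $\binom{t-1}2$ to $\binom t2$, and the same argument applies to smaller values of $t$.
\end{proof}

Taking $t=\lfloor n-3\sqrt n\rfloor$ for large $n$, we see that Theorem~\ref{thm:main}(1) applies to all but $O(n^{3/2})$ of the values of $D$, with an absolute implied constant.

\begin{theorem}\label{thm:t3}
If $t\ge3$ and $n\ge t+3\sqrt t$, then for every $q$ there is no $t$-balanced code in $\mF$.
\end{theorem}

\begin{proof}
Let $\mu$ be the composition given by Lemma~\ref{lem:gauss} for $r=t-1$, so that $\delta(\mu)=\binom t2$. As a polynomial in $q$, the product $[m_1]_q!\,[m_2]_q!\,[m_3]_q!$ has degree $t-1$, and its $t$ coefficients are positive integers. The coefficient of $q$ is $\sum_i(m_i-1)$, which is at least $2$ because $r\ge2$. The product is therefore larger than $[t]_q$. Hence $\prod_j[\mu_j]_q!>[t]_q!$, and Proposition~\ref{prop:avg} gives $A_q(n,\binom t2+1)<[n]_q!/[t]_q!$.
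\end{proof}

For $t=2$ this argument gives nothing. A $2$-balanced code meets every cube of length $2$ exactly once, and so it is a $q$-analogue of the alternating group. For $n=3$ these codes are the perfect matchings of the point-line incidence graph of the projective plane, and they exist for all $q$. We show that over $\F_2$, unlike for permutations, they cease to exist as $n$ grows.

\begin{lemma}\label{lem:color}
The flags of $\F_2^4$ cannot be colored with three colors so that adjacent flags have different colors.
\end{lemma}

\begin{proof}
Suppose that $f$ is such a coloring, with values in $\Z_3$. We write a flag as $(u,L,P)$, where $u$ is a non-zero vector (a point), $L$ is a line and $P$ is a plane. When two of the three entries are fixed, $f$ takes each value once, so these values have sum $0$.

Fix $L$. The three maps $f(\cdot,L,P)$ are bijections from the points of $L$ to $\Z_3$, and any two of them disagree everywhere. They thus differ by constants. Hence, for distinct points $u,v$ of $L$,
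$$\varepsilon(u,v)=f(v,L,P)-f(u,L,P)\in\{1,-1\}$$
does not depend on $P$. For linearly independent $u,v,w$, let
$$\varphi(u,v,w)=\varepsilon(u,v)\,\varepsilon(u+v,w)\,\varepsilon(v,w)\,\varepsilon(u,v+w).$$

\medskip
\noindent\textbf{Claim.} We have $\varphi(u,v,w)=-1$.

\smallskip
\noindent\textit{Proof of the Claim.} We work in the plane $P=\langle u,v,w\rangle$ and omit it from the notation. Let $o=u+w$, and let $\kappa(s)=f(o,\langle o,s\rangle)$ for each point $s\ne o$. The four factors of $\varphi(u,v,w)$ correspond to the four lines $L_1,\dots,L_4$ of $P$ that miss $o$. Both $\kappa$ and $f(\cdot,L_i)$ are bijections from the points of $L_i$ to $\Z_3$. Therefore
$$f(s,L_i)=\varepsilon_i\kappa(s)+b_i\qquad\text{for some }\varepsilon_i\in\{1,-1\}\text{ and } b_i\in\Z_3.$$
Since $\kappa(w)=\kappa(u)$ and $\kappa(v+w)=\kappa(u+v)$, we obtain
$$\varphi(u,v,w)=\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4\,(\kappa(v)-\kappa(u))^2\,(\kappa(u+v)-\kappa(u))^2=\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4.$$
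For $j\in\Z_3$, let $M$ be the line through $o$ with $f(o,M)=j$, and let $s,s'$ be its other points. Two of the $L_i$ pass through $s$ and the other two through $s'$. Summing the colors at $s$, at $s'$, and on $M$, we find
$$\sum_{i=1}^4(\varepsilon_ij+b_i)=-f(s,M)-f(s',M)=f(o,M)=j.$$
This holds for all $j$, so $\sum_i\varepsilon_i=1$ in $\Z_3$. Thus either all the $\varepsilon_i$ equal $1$, or exactly three of them equal $-1$. In the first case, choose $i\ne i'$ with $b_i=b_{i'}$. The common point of $L_i$ and $L_{i'}$ then gives two adjacent flags of the same color, which is impossible. This proves the Claim.

\medskip
Now let $u,v,w,z$ be a basis of $\F_2^4$ and consider
$$\varphi(v,w,z)\,\varphi(u+v,w,z)\,\varphi(u,v+w,z)\,\varphi(u,v,w+z)\,\varphi(u,v,w).$$
When this product is expanded, each factor $\varepsilon(\cdot,\cdot)$ occurs exactly twice, so it equals $1$. By the Claim it equals $(-1)^5$, a contradiction.
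\end{proof}

The Claim is the familiar rule for the associator of the basis elements of the octonions, and the last step is the cocycle identity for that associator; see~\cite{AM}.

\begin{theorem}\label{thm:t2}
If $q=2$ and $n\ge6$, then there is no $2$-balanced code in $\mF$.
\end{theorem}

\begin{proof}
Suppose that $\mC$ is $2$-balanced. Fix subspaces $x_4\subset x_6\subset\dots\subset x_n$, and label by $\Z_3$ the three subspaces strictly between $x_4$ and $x_6$. Since $\mC$ meets every cube of length $2$ exactly once, every flag of $x_4$ is completed to a codeword by exactly one of them. Color the flag with the corresponding label. Adjacent flags of the same color would give two codewords at distance $1$, so this coloring contradicts Lemma~\ref{lem:color}.
\end{proof}

\section{Conclusion}

We studied the averaging bound for complete flags with the gallery metric. For fixed $n$ and $q\to\infty$, the bound is asymptotically sharp, and $q^{N-D}$ is the asymptotic size of an optimal code exactly when $D$ is the diameter of a product of cubes. We also found the order of magnitude of the largest anticodes of every diameter, and we excluded exact equality in two ranges of parameters. The following problems remain.

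\begin{enumerate}
\item Determine the order of magnitude of $A_q(n,D+1)$ for $D\notin\mT_n$.
\item Is there a $t$-balanced flag code with $t\ge3$ and $t<n<t+3\sqrt t$?
\item For fixed $n$, do $2$-balanced flag codes exist for all large $q$? For fixed $q\ge3$, do they cease to exist for large $n$?
\end{enumerate}

\end{document}
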